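# Partition-Knapsack Constraints in One Pass: A Near-Optimal Randomized Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assigning sampling responsibilities to routers leads to the problem of maximizing a nonnegative monotone submodular function when the elements are divided into parts, each with its own budget. Sekar, Gupta, Reiter and Zhang obtain a constant factor with a *one-pass* algorithm, which visits the parts in turn and never revises a decision. The best published guarantee that we know for such algorithms is $(e-1)/(2e-1)\approx0.387$. In this paper, we give a randomized one-pass algorithm with expected ratio $0.48-\epsilon$. It runs in time $n^{O(1/\epsilon)}$ on $n$ elements, given a value oracle, and respects every budget. We also show that no polynomial-time randomized one-pass algorithm achieves $0.4829$, even for coverage functions, unless NP = RP. Under this assumption, the best one-pass ratio is thus determined to within $0.003$.

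## 1. INTRODUCTION

Network-wide flow monitoring requires routers with limited memory to log, between them, as many distinct flows as possible. Sekar et al. [14] model this task as *submodular maximization subject to partition-knapsack constraints*. Their main theorem bounds the performance of an algorithm that configures the routers one at a time. Such an algorithm can configure a router without knowing the later routers and without disturbing the earlier ones.

In this paper, we ask how well any efficient algorithm of this kind can do. We prove two results, both for instances fixed before the algorithm tosses its coins.

- **Algorithm (Theorem B.5).** For every fixed $\epsilon>0$ and every nonnegative monotone submodular objective, a polynomial-time randomized one-pass algorithm obtains at least $12/25-\epsilon$ times the optimum in expectation. The sizes, budgets, number of parts and order of the parts are arbitrary.
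- **Hardness (Theorem A.2).** Let
$$\Gamma=\frac{2\sqrt{1-1/e}-1}{2\sqrt{1-1/e}-1/e}=0.4828\ldots$$
No randomized one-pass algorithm achieves $\Gamma+\epsilon$ with polynomially many value queries. Unless NP = RP, none does so in polynomial time for explicit weighted coverage functions.

The previously known range for the best one-pass ratio was $[0.387,\,0.5]$. These results narrow it to $[0.48,\,0.4829]$. We do not close the remaining gap.

The key idea is to stop looking for the most valuable solution within a part. We instead build a family of greedy solutions, bound how much value each one leaves uncollected, and choose among them at random with probabilities given by a linear program.

## 2. BACKGROUND AND MOTIVATION

In this section, we review the known guarantees and explain why a better knapsack subroutine cannot improve them.

### 2.1 Known guarantees

Suppose each part is solved by an $\alpha$-approximation for a single knapsack. Theorem B.1 of [14] derives an overall ratio of $\alpha/(2+\alpha)$. This gives $0.148$ with Wolsey's greedy algorithm [18], and $(e-1)/(3e-1)$ with Sviridenko's partial enumeration [16]. The latter expression is printed there as $0.406$, but equals $0.240\ldots$

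The sharper bound $\alpha/(1+\alpha)$ is due to Goundan and Schulz [8]; see also [2]. Table 1 summarizes the consequences.

| Method within a part | Overall ratio |
|---|---|
| Simple greedy, as analyzed in [14] | 0.148 |
| Partial enumeration, as analyzed in [14] | 0.240 |
| Simple greedy, using [8] and $\alpha\approx0.429$ from [1] | 0.300 |
| Partial enumeration, using [8, 16] | 0.387 |
| **This paper (randomized)** | $\mathbf{0.48}-\epsilon$ |

**Table 1: Guarantees of polynomial-time one-pass algorithms.**

The ratio $1/2$ is attainable if parts can be solved exactly, or if all sizes within a part are equal [7]. Kapralov, Post and Vondrák [9] show that polynomial-time one-pass algorithms cannot beat $1/2$ unless NP = RP.

### 2.2 Why randomize?

The value $\alpha=1-1/e$ is optimal for one knapsack [6, 13], so the bound $\alpha/(1+\alpha)$ stops at $0.387$. However, the quantity that matters is the value of the optimal solution that *remains* after our choice.

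Consider a part with two kinds of elements. Each large element fills the budget and is worth $0.8$. The small elements are worth $1$ in total. Some feasible set of them attains this value, but we can only find one worth $0.63$. Taking a large element may leave a value of $1$ uncollected. Taking the small set earns less, but reduces that remainder to $0.37$. A random choice hedges between an optimum made of small elements and an optimum made of a large one.

### 2.3 Motivating question

A general part has solutions mixing large and small elements in every proportion. *Can one efficiently computable distribution hedge against all of them?* The next sections show that it can, at almost no loss compared with this two-size example.

## 3. PROBLEM STATEMENT

### 3.1 Problem Formulation

The ground set $\mathcal V=\mathcal V_1\uplus\dots\uplus\mathcal V_\ell$ has $n$ elements. Element $v$ has size $c_v\ge0$, and part $\mathcal V_i$ has budget $B_i$. A set $S$ is *feasible* if $c(S\cap\mathcal V_i)\le B_i$ for all $i$. We want a feasible set maximizing a monotone submodular function $F:2^{\mathcal V}\to\mathbb R_{\ge0}$. We write $F(X\mid Y)=F(X\cup Y)-F(Y)$. Sizes, budgets and function values are rationals of polynomial length.

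**One-pass algorithms:** In step $i$, the algorithm learns $\mathcal V_i$, its sizes and its budget. It may evaluate $F$ on any subset of $\mathcal V_1\cup\dots\cup\mathcal V_i$. It then commits to a feasible $S_i\subseteq\mathcal V_i$. For an explicit coverage function, the weighted universe is given at the start, and the sets in $\mathcal V_i$ are listed in step $i$. The algorithm has ratio $\rho$ if $\mathbb E\,F(\bigcup_iS_i)$ is at least $\rho$ times the offline optimum on every instance.

### 3.2 One Half is Out of Reach

Appendix A chains together copies of the example in §2.2. Later parts cover again whatever the optimum does not use in earlier parts, so a wrong guess is largely wasted. This yields the upper bound $\Gamma<1/2$. Only two element sizes are needed.

## 4. SUBMODULARITY AND ALGORITHMS

### 4.1 Reduction to One Part

In step $i$, let $G(X)=F(X\mid S_1\cup\dots\cup S_{i-1})$ for $X\subseteq\mathcal V_i$. This function is monotone and submodular, and $G(\emptyset)=0$. Fix
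$$\kappa=\tfrac{12}{13},\qquad K=\max\{4,\lceil1/\epsilon\rceil\}.$$
Our goal is a random feasible $S\subseteq\mathcal V_i$ such that
$$\kappa\,\mathbb E\,G(O\mid S)\le(1+3/K)\,\mathbb E\,G(S)\quad\text{for every feasible }O\subseteq\mathcal V_i.\tag{1}$$
The classical argument of Fisher, Nemhauser and Wolsey [7] then gives a ratio close to $\kappa/(1+\kappa)=12/25$.

We delete the elements that exceed the budget. We also take all elements of size zero and condition $G$ on them; (1) for the conditioned function implies (1) for the original. Thus we may assume that the budget is $1$ and all sizes lie in $(0,1]$.

### 4.2 The Algorithm

**Seeds:** As in partial enumeration [10, 16], a *seed* is a feasible set of at most $K$ elements, possibly empty. A seed $L$ leaves *room* $r_L=1-c(L)$. Let $\gamma=\max_LG(L)/K$, where the maximum is over seeds.

**Capped greedy:** Define
$$d(X)=\max_v\frac{\min\{G(v\mid X),\gamma\}}{c_v},$$
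with $d(X)=0$ if the part is empty. This quantity does not increase as $X$ grows. It is customary to discard elements of large marginal value after enumeration (e.g., [12]). We cap them instead, so that the density reached from one seed bounds the solutions of every other seed.

Starting from $X=L$, repeatedly append an element attaining $d(X)$, until $d(X)=0$. Let $Y_L(\theta)$ be the longest prefix of the appended sequence whose size is at most $\theta$. The *candidate* of $L$ is the feasible set $C_L=L\cup Y_L(r_L)$.

**Choosing a candidate:** Figure 1 gives the procedure. We will see that $u(L,M)$ bounds the value that a solution with seed $L$ can add to $C_M$.

> SEEDLOTTERY$(G,c,K)$
>
> 1. Compute $\gamma$, and run capped greedy from every seed.
> 2. For every seed $L$, set
> $$b_L\leftarrow\min_{M\in\{L,\emptyset\}}\ \min_{0\le\theta\le r_M}\Big[G(Y_M(\theta)\mid M)+r_L\,d(M\cup Y_M(\theta))\Big].$$
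> 3. For all seeds $L,M$, set $u(L,M)\leftarrow G(L)+\min\{b_L,\ r_L\,d(C_M)\}$.
> 4. Find a distribution $\mu$ on seeds that maximizes
> $$\min_L\sum_M\mu_M\big[G(C_M)-\kappa\,u(L,M)\big].$$
> 5. Draw $M$ from $\mu$ and return $C_M$.

**Figure 1: The algorithm for one part**

**Running time:** There are at most $(n+1)^K$ seeds. Step 2 inspects $O(n)$ prefixes per seed, and Step 4 is an explicit linear program. The total time is $n^{O(1/\epsilon)}$. Appendix B proves that the output satisfies (1).

## 5. DISCUSSION

**Application to flow monitoring:** The total flow coverage in [14] is monotone submodular, with one part per router. Our guarantee therefore applies to it, without additional router memory. The result is a worst-case bound. Enumeration is expensive, and we have not evaluated the algorithm experimentally.

**Offline algorithms:** The standard offline approach runs continuous greedy [2] with a $(1-1/e)$-approximate oracle for each part. Its ratio is $1-e^{-(1-1/e)}\approx0.468$, which our algorithm exceeds in a single pass. Our hardness result does not apply to algorithms that can revisit parts, and we make no claim of near-optimality among them.

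## 6. OTHER RELATED WORK

The closest work is [8, 9, 14], discussed in §2.

**Group budgets:** Chekuri and Kumar [3] and Farbstein and Levin [5] give smaller constant factors for coverage with group budgets and an additional global budget.

**Multiple knapsacks:** If every element can enter every knapsack with the same size, $1-1/e-\epsilon$ is achievable offline [4, 15]. These algorithms rely on moving elements between knapsacks, which our constraints forbid.

**Other arrival models:** Klimm and Knaack [11] study budgeted submodular allocation when individual items arrive in random order. In our model, whole parts arrive in adversarial order.

## 7. CONCLUSIONS

Randomizing among greedy solutions raises the one-pass guarantee for monotone submodular maximization under partition-knapsack constraints to $0.48-\epsilon$. No efficient one-pass algorithm can exceed $0.4828\ldots$ by a constant unless NP = RP. Whether this last value can be attained remains open.

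## APPENDIX

## A. HARDNESS

Let $a=1-1/e$. We use two known facts, each valid for every fixed $\delta>0$.

- It is NP-hard to distinguish set systems in which some $k$ sets cover the universe from those in which any $k$ sets cover at most an $a+\delta$ fraction of it [6].
- No randomized algorithm making polynomially many value queries has ratio $a+\delta$ for maximizing a normalized monotone submodular function under a cardinality constraint [13, 17].

The idea of combining copies of a hard offline instance with random drop-outs comes from [9].

Suppose that a one-pass algorithm has ratio $\Gamma+\epsilon\le1$. Let $f:2^N\to[0,1]$ be monotone submodular, with $f(\emptyset)=0$, and suppose some set of at most $k$ elements has value $1$. We use the algorithm to find $k$ elements of value above $a+\delta$.

**Parameters:** For $x=\sqrt a$ and $p=x(1-x)/(2x-1)\approx0.276$, we have $p+(1-p)x=x^3/(2x-1)$. Hence
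$$\frac{x}{x+p+(1-p)x}=\frac{a}{p+(1-p)(a+x)}=\frac{2x-1}{x^2+2x-1}=\Gamma.$$
Put $\Gamma'=\Gamma+\epsilon/3$. By continuity, we can replace $x,p$ by nearby rationals and choose an integer $t$ and a constant $\delta>0$ such that
$$\frac{x}{x+p+(1-p)(1-1/t)x}\le\Gamma',\qquad\frac{y}{p+(1-p)(y+x)}\le\Gamma'\quad(0\le y\le a+\delta).\tag{2}$$
Here we use that the second fraction increases with $y$. Let $\beta=1/(1+tx)$, and choose a constant $\ell$ with $(1-\beta x)^\ell\le\epsilon/3$.

**Construction:** There are $\ell$ parts, each with budget $k$. Each is a copy of $N\cup\Lambda$. The elements of $N$ have size $1$, and $\Lambda$ consists of $t$ elements of size $k$. Define
$$g(X)=\beta\big(f(X\cap N)+x\,|X\cap\Lambda|\big)\in[0,1].$$
Independently for each $i$, let $Z_i=N$ with probability $p$, and otherwise let $Z_i$ be a uniformly random singleton of $\Lambda$. Set
$$F(S)=\sum_{i=1}^\ell R_i\,g(S_i),\qquad R_i=\prod_{j<i}\big(1-g(S_j\cup Z_j)\big).$$

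We check by induction on $\ell$ that $F$ is monotone submodular with values in $[0,1]$. Write $F=g(S_1)+(1-g(S_1\cup Z_1))F'$, where $F'$ is the corresponding function on the later parts. This lies in $[0,1]$. An element $v$ of a later part has marginal value $(1-g(S_1\cup Z_1))F'(v\mid\cdot)$. Since $g$ is additive across $N$ and the singletons of $\Lambda$, an element $v$ of the first part has marginal value $g(v\mid S_1)$ if $v\in Z_1$, and $g(v\mid S_1)(1-F')$ otherwise. All these factors are nonnegative and nonincreasing in $S$, as required.

**CLAIM A.1.** *With probability at least $\epsilon/(3\ell)$, the algorithm chooses some $S_i$ with $f(S_i\cap N)>a+\delta$.*

*Proof.* First consider the solution that takes an optimal set for $f$ when $Z_i=N$, and takes $Z_i$ otherwise. In each part, it has $g(S_i)=g(S_i\cup Z_i)\ge\beta x$. Its value telescopes to $1-R_{\ell+1}\ge1-\epsilon/3$. So the algorithm's expected value is at least $\Gamma+2\epsilon/3$.

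The first $i$ parts reveal nothing about $Z_i$. Thus $Z_i$ is independent of the algorithm's $S_i$ and $R_i$. There are two kinds of feasible choice.

- If $S_i$ is one element of $\Lambda$, then $g(S_i)=\beta x$ and $\mathbb E_{Z_i}g(S_i\cup Z_i)=\beta\big(x+p+(1-p)(1-1/t)x\big)$.
- If $S_i\subseteq N$ and $f(S_i)=y$, then $g(S_i)=\beta y$ and $\mathbb E_{Z_i}g(S_i\cup Z_i)=\beta\big(p+(1-p)(y+x)\big)$.

By (2), $g(S_i)\le\Gamma'\,\mathbb E_{Z_i}g(S_i\cup Z_i)$ unless $f(S_i\cap N)>a+\delta$. Also, $\sum_iR_i\,g(S_i\cup Z_i)=1-R_{\ell+1}\le1$. Therefore
$$\Gamma+2\epsilon/3\le\mathbb E\,F(S)\le\Gamma'+\sum_i\Pr[f(S_i\cap N)>a+\delta],$$
and the claim follows. ∎

**Coverage functions:** Let $f$ be the covered fraction in a set system. Then $g$ is a coverage function on a probability space $\Omega$, consisting of the original universe with total weight $\beta$ and one point of weight $\beta x$ for each element of $\Lambda$. Let $A(X)\subseteq\Omega$ be the set covered by $X$. Then $F$ is the coverage function on $\Omega^\ell$ in which element $v$ of part $i$ covers
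$$\{\omega:\ \omega_i\in A(v),\ \ \omega_j\notin A(Z_j)\text{ for all }j<i\}.$$
This instance has polynomial size, and its first $i$ parts depend only on $Z_1,\dots,Z_{i-1}$. The event in Claim A.1 has constant probability in the first case of [6] and is impossible in the second. A polynomial-time algorithm would thus give NP = RP.

**Value oracles:** Let $f_0$ be a cardinality-constrained instance with optimum $\mathrm{OPT}>0$. The optimum lies between the best singleton value and $k$ times that value. A geometric grid on this range contains a value $\tau$ with $\mathrm{OPT}/(1+\delta/2)\le\tau\le\mathrm{OPT}$. For each grid value $\tau$, run the construction repeatedly with $f=\min\{f_0/\tau,1\}$, and keep the best set found. With probability arbitrarily close to $1$, its value is at least $\frac{a+\delta}{1+\delta/2}\mathrm{OPT}$. This factor exceeds $a$, so the number of queries cannot be polynomial. We have proved:

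**THEOREM A.2.** *Fix $\epsilon>0$. No randomized one-pass algorithm making polynomially many value queries has ratio $\Gamma+\epsilon$. Unless NP = RP, no polynomial-time randomized one-pass algorithm has this ratio on explicit weighted coverage functions.*

## B. APPROXIMATION GUARANTEES

We work within one part, with the notation of §4. First, we show that $u$ is a valid upper bound.

**LEMMA B.1.** *For every feasible $O$ there is a seed $L$ such that $G(O\mid C_M)\le u(L,M)$ for all seeds $M$.*

*Proof.* Order $O$ greedily by marginal value. Let $L$ consist of its first $K$ elements, or of all of $O$ if there are fewer. Every $v\in O\setminus L$ has $G(v\mid L)\le G(L)/K\le\gamma$. Hence, for every set $X$,
$$G(O\mid L\cup X)\le\sum_{v\in O\setminus L}\min\{G(v\mid X),\gamma\}\le r_L\,d(X).\tag{3}$$
For $M\in\{L,\emptyset\}$ and any set $Y$, applying (3) with $X=M\cup Y$ gives
$$G(O\mid L)\le G(Y\mid L)+G(O\mid L\cup Y)\le G(Y\mid M)+r_L\,d(M\cup Y).$$
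Thus $G(O\mid L)\le b_L$. For an arbitrary seed $M$, we have $G(O\mid C_M)\le G(L)+G(O\mid L\cup C_M)$. The last term is at most $b_L$ by submodularity, and at most $r_L\,d(C_M)$ by (3). ∎

**Progress of capped greedy:** Following Wolsey [18], we interpolate each greedy run. For $0\le\theta\le r_M$, put
$$d_M(\theta)=d(M\cup Y_M(\theta)),\qquad h_M(\theta)=G(Y_M(\theta)\mid M)+\big(\theta-c(Y_M(\theta))\big)\,d_M(\theta).$$

**LEMMA B.2.** *Let $0\le\theta\le\theta'\le r_M$.*

*(a) $G(C_M)+\gamma\ge G(M)+h_M(\theta)+(r_M-\theta)\,d(C_M)$.*

*(b) If $r>0$ and $b\le h_M+r\,d_M$ throughout $[\theta,\theta']$, then $h_M(\theta')\ge(1-z)\,b+z\,h_M(\theta)$, where $z=e^{-(\theta'-\theta)/r}$.*

*Proof.* If an element $v$ follows the current prefix, the second term of $h_M$ is at most $c_v\,d_M(\theta)$. This is the smaller of $\gamma$ and the marginal value of $v$. If no element follows, the term is zero. So $h_M(0)=0$, the function $h_M$ is piecewise linear with slope $d_M$, all its jumps are upward, and $h_M(r_M)\le G(C_M)-G(M)+\gamma$.

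Part (a) follows because $d_M\ge d(C_M)$. Part (b) follows because $e^{\theta/r}(h_M(\theta)-b)$ is nondecreasing on the given interval. ∎

**A scalar inequality:** For $w\in[0,1]$, define the nonincreasing function
$$\Psi(w)=\max\{0,\ 13(e^{w-1}-w)-1\}.$$

**LEMMA B.3.** *For $0<m<1$ and $0\le p\le1$,*
$$\int_0^p\Psi(\max\{m,w\})\,dw\le1-e^{-p(1-m)/m}.$$

The proof is elementary calculus and appears in Appendix C. We can now bound the value of the linear program.

**LEMMA B.4.** *The optimum in Step 4 of Figure 1 is at least $-\gamma$.*

*Proof.* By the minimax theorem, it suffices to answer each distribution $\pi$ on the seeds $L$ with a suitable $\mu$. Put $s_L=\kappa\pi_L$ and $\eta=1-\kappa=1/13$. Let $\mu$ give mass $s_L$ to each seed $L$, and an additional mass $\eta$ to the empty seed. We must show that
$$\sum_Ls_LG(C_L)+\eta\,G(C_\emptyset)+\gamma\ \ge\ U:=\sum_{L,M}s_L\,\mu_M\,u(L,M).\tag{4}$$

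*Step 1: Charging pairs of seeds symmetrically.* Let $w_{LM}=\min\{1,r_M/r_L\}$, with $w_{LM}=1$ if $r_L=0$. Define
$$W_L=\sum_Ms_Mw_{LM},\qquad m=\sum_Ls_Lr_L.$$
Both lie in $[0,\kappa]$. A minimum is at most any convex combination, so
$$\min\{b_L,\ r_L\,d(C_M)\}\le(1-w_{LM})\,b_L+\min\{r_L,r_M\}\,d(C_M).$$
Use this bound for the masses $s_M$, and use the bound $r_L\,d(C_\emptyset)$ for the additional mass $\eta$. Since $\sum_Ls_L\min\{r_L,r_M\}=r_MW_M$, we obtain
$$U\le\sum_Ls_L\Big[G(L)+(\kappa-W_L)\,b_L+W_L\,r_L\,d(C_L)\Big]+\eta\,m\,d(C_\emptyset).\tag{5}$$

*Step 2: What each candidate pays.* By the definition of $b_L$,
$$b_L\le h_M+r_L\,d_M\quad\text{on }[0,r_M],\quad\text{for }M\in\{L,\emptyset\}.\tag{6}$$
For the run from $L$, apply Lemma B.2(b) on $[0,(1-W_L)r_L]$, and then apply part (a). This gives
$$G(C_L)+\gamma\ge G(L)+(1-e^{W_L-1})\,b_L+W_L\,r_L\,d(C_L).$$
The inequality also holds when $r_L=0$, because then $b_L=0$. So the bracket in (5) exceeds $G(C_L)+\gamma$ by at most
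$$(e^{W_L-1}-W_L-\eta)\,b_L\le\eta\,\Psi(W_L)\,b_L.$$
Lemma B.2(a) also gives $G(C_\emptyset)+\gamma\ge h_\emptyset(1-m)+m\,d(C_\emptyset)$. Thus (4) follows once we show
$$\sum_Ls_L\,\Psi(W_L)\,b_L\le h_\emptyset(1-m).\tag{7}$$

*Step 3: The unseeded run pays all the deficits.* Only seeds with $s_Lr_L>0$ contribute to (7). If there are none, we are done. Otherwise $m>0$. Number these seeds $1,\dots,q$ so that $r_1\ge\dots\ge r_q$, and put
$$p_j=s_1+\dots+s_j,\qquad\lambda=\frac{1-m}{m},\qquad\bar b_j=\max_{i\ge j}b_i.$$
By (6) and the ordering, $\bar b_j\le h_\emptyset+r_j\,d_\emptyset$ on $[0,1]$.

Cut $[0,1-m]$, from right to left, into intervals of lengths $\lambda s_1r_1,\dots,\lambda s_qr_q$. These lengths sum to $\lambda m=1-m$. Applying Lemma B.2(b) to the $j$th interval with $b=\bar b_j$ and $r=r_j$, and chaining the results, gives
$$h_\emptyset(1-m)\ge\sum_j\big(e^{-\lambda p_{j-1}}-e^{-\lambda p_j}\big)\,\bar b_j.\tag{8}$$

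Now $W_j\ge p_j$, because $w_{ji}=1$ for $i\le j$. Also $W_j\ge m$, because $w_{ji}\ge r_i$. Hence Lemma B.3 gives, for every $j$,
$$\sum_{i\le j}s_i\Psi(W_i)\le\int_0^{p_j}\Psi(\max\{m,w\})\,dw\le1-e^{-\lambda p_j}.$$
The right side is the sum of the first $j$ coefficients in (8). The sequence $\bar b_j$ is nonnegative and nonincreasing. Summation by parts therefore shows that the right side of (8) is at least $\sum_js_j\Psi(W_j)\,\bar b_j$. Since $\bar b_j\ge b_j$, this proves (7). ∎

**Combining the parts:** By Lemmas B.1 and B.4, the output $S$ of Figure 1 satisfies
$$\kappa\,\mathbb E\,G(O\mid S)\le\mathbb E\,G(S)+\gamma$$
for every feasible $O$. Take $O$ to be a seed of value $K\gamma$, and use $G(O\mid S)\ge K\gamma-G(S)$. This gives $(\kappa K-1)\gamma\le(1+\kappa)\,\mathbb E\,G(S)$. Since $K\ge4$, it follows that $\gamma\le(3/K)\,\mathbb E\,G(S)$, which proves (1).

Finally, let $O^*$ be optimal for the whole instance. Put $O_i=O^*\cap\mathcal V_i$ and $T_i=S_1\cup\dots\cup S_i$. Monotonicity and submodularity give
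$$F(O^*)\le F(T_\ell)+\sum_iF(O_i\mid T_i).$$
Apply (1) to each $O_i$, conditionally on $T_{i-1}$. Since $\sum_iF(S_i\mid T_{i-1})\le F(T_\ell)$, we get
$$\mathbb E\,F(T_\ell)\ge\frac{\kappa}{1+\kappa+3/K}\,F(O^*)\ge\Big(\frac{12}{25}-\frac1K\Big)F(O^*).$$
This gives our main result:

**THEOREM B.5.** *Let $\epsilon>0$ be fixed, and let $F$ be a nonnegative monotone submodular function given by a value oracle. Running* SEEDLOTTERY *on the parts in any fixed order is a one-pass algorithm that takes time $n^{O(1/\epsilon)}$, always satisfies the partition-knapsack constraints, and has expected value at least $0.48-\epsilon$ times the optimum.*

## C. PROOF OF LEMMA B.3

Let $w_0\in(0.58,0.581)$ be the first zero of $\Psi$. If $m\ge w_0$, the left side of the inequality vanishes. For $p\le m$, the left side is linear in $p$, the right side is concave, and both vanish at $0$, so it is enough to check $p=m$. For $p\ge w_0$, the left side is constant and the right side increases. We may therefore assume $0<m\le p\le w_0$.

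Define
$$I(p)=\int_0^p\Psi=13\big(e^{p-1}-e^{-1}-p^2/2\big)-p,$$
$$J(m)=I(m)-m\Psi(m)=13\int_0^mw\,(1-e^{w-1})\,dw,$$
and $z=e^{-p(1-m)/m}$. We must show that
$$E(m,p):=I(p)-J(m)+z\le1.$$
Note that $I(p)\le I(w_0)<0.993$. Also, on $[0,w_0]$,
$$(w\Psi(w))''=13\big((2+w)e^{w-1}-2\big)<-3.\tag{9}$$

**Boundary cases:**

- If $p\le0.15$, then $E\le I(0.15)+e^{-0.85}<0.48+0.43<1$.
- If $p=m$, then $E=m\Psi(m)+e^{m-1}$, which is concave by (9). At $m=0.3$ its value is below $0.964$ and its derivative lies in $(0,0.09)$. So $E<0.964+0.09\cdot0.281<1$.
- For $p\ge0.15$, $E$ extends continuously to $m=0$, where it equals $I(p)<1$.
- If $0<m<p=w_0$, then $\partial E/\partial p=-z(1-m)/m<0$, so the point is not a maximizer.

It remains to bound $E$ at an interior critical point of the region $0.15\le p\le w_0$, $0\le m\le p$.

**Critical points:** At such a point, $\Psi(p)=z(1-m)/m$ and $J'(m)=zp/m^2$. Writing $t=p(1-m)/m$, we obtain
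$$p\,\Psi(p)=m(1-m)\,J'(m)=te^{-t}\le1/e<0.3679.\tag{10}$$

The function $p\Psi(p)$ is concave by (9). It exceeds $0.39$ at $p=0.15$ and exceeds $0.368$ at $p=0.404$. Hence $p>0.404$.

The function $m(1-m)J'(m)=13m^2(1-m)(1-e^{m-1})$ is log-concave. It exceeds $0.369$ at $m=0.276$ and exceeds $0.62$ at $m=0.581$. Hence $m<0.276$.

Next,
$$J(m)-\tfrac12mJ'(m)=13\int_0^mw\,(e^{m-1}-e^{w-1})\,dw\ge\frac{13m^3}{6e}.\tag{11}$$
We also have $z=m\Psi(p)/(1-m)$, and (10) gives $mJ'(m)=p\Psi(p)/(1-m)$.

If $m\le0.2$, these facts give $z-J(m)\le\Psi(p)(m-p/2)/(1-m)\le0$. So $E\le I(p)<1$.

If $m>0.2$, then $mJ'(m)\le13m^2\cdot0.551$, and (11) gives $J(m)\ge0.52\,mJ'(m)$. Therefore
$$E\le I(p)+\Psi(p)\,\frac{m-0.52p}{1-m}\le I(p)+\Psi(p)\,\sigma(p),\qquad\sigma(p)=\frac{0.276-0.52p}{0.724}.$$
Let $p_1=0.276/0.52$. For $p\ge p_1$ we have $\sigma(p)\le0$, so the bound is at most $I(p)<1$. On $[0.404,p_1]$, its second derivative is $(1+2\sigma')\Psi'+\sigma\Psi''$. This is nonnegative, since $\sigma'<-1/2$, $\Psi'<0$, $\sigma\ge0$ and $\Psi''>0$. The bound is thus convex on this interval, and only the left endpoint remains to be checked:
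$$I(0.404)+\Psi(0.404)\,\sigma(0.404)<0.9159+0.9112\cdot0.0911<0.999.$$
This proves the lemma. ∎
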